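# Incremental Stability of Burgers' Equation under Boundary Disturbances of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscous Burgers' equation on the unit interval, with Dirichlet value zero at one end and a disturbance $d(t)$ at the other, and place no bound on $d$. Without in-domain forcing, the $L^1$-distance between two solutions with the same $d$ shrinks at least by the factor $3/5$ in every time interval of length $1/\mu$, where $\mu$ is the viscosity. No estimate uniform in $d$ holds in $L^p$ for $p>1$. Under a common in-domain disturbance bounded by $F$, the worst-case decay rate remains positive, and we determine it up to a polynomial factor as $F\to\infty$. In contrast, the equation is not incrementally input-to-state stable with respect to $d$ in any $L^p$-norm. On a suitable large oscillating background, an arbitrarily small change of $d$ approximately reproduces the response from rest to any smooth input, on finite time intervals and away from the disturbed end.

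## I. Introduction

Input-to-state stability (ISS) [1] bounds a trajectory in terms of its initial state and its disturbances. Accounts of the theory for partial differential equations (PDEs) can be found in [2], [3]. Its incremental version [4] compares two disturbed trajectories. A related notion for parabolic PDEs is studied in [5].

Zheng and Zhu [6] considered the system
$$
\begin{aligned}
&u_t-\mu u_{xx}+\nu uu_x=f(x,t)\quad\text{in }(0,1)\times(0,\infty),\\
&u(0,t)=0,\qquad u(1,t)=d(t),\qquad u(x,0)=u_0(x),
\end{aligned}\tag{1}
$$
with $\mu,\nu>0$. They split $u=w+v$, where $w$ carries the boundary disturbance and starts from rest. They then showed that, for $f=0$, the remainder $v$ decays in $L^2$ at the rate $\mu/2$ if $\sup|d|<\mu/\nu$. Since $u$ and $w$ both solve (1), this is an incremental estimate. It raises the question addressed here: *can a large boundary disturbance make (1) remember its initial state for a long time, or make it arbitrarily sensitive to a small error in the input?*

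Convergence of trajectories to each other is known in many settings. Hill and Süli [7] treated autonomous problems. Kalita and Zgliczyński [8] and Djurdjevac and Rosati [9] proved exponential convergence for time-dependent forcing and zero boundary values. These arguments use a priori bounds on the solutions, and the resulting rates depend on those bounds. For constant boundary values the exponents can be computed [10]. They are exponentially small when the values are large, opposite and directed inward [11]. We know of no earlier rate that is uniform over time-dependent boundary data.

We show that the two parts of the question have opposite answers.

- For $f=0$, the initial state is forgotten in $L^1$ at the rate $\mu/2$ for every $d$, and $L^1$ is the only $L^p$-norm with an estimate uniform in $d$ (Theorems 4 and 5).
- For $|f|\le F$ and arbitrary $d$, the worst-case rate is positive. We find the first two terms of its logarithm as $\nu F/\mu^2\to\infty$ (Theorem 6).
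- The sensitivity to changes of $d$ is unbounded, even for $f=0$ and $u_0=0$ (Theorem 7).

Combining the Cole–Hopf transformation with positivity goes back to Sinai [12], and Rosati [13] used Birkhoff's contraction theorem [14] for this purpose. The new step here is a dichotomy that bounds the contraction factor without any information on the boundary coefficient. Modifying a system by fast oscillations is the classical idea of dither and vibrational control [15], [16]. We find an oscillation whose third-order effect multiplies the slow part of the input by a factor larger than one, and we iterate it.

Section II collects the tools, and Section III states the results. Sections IV, V and VI contain the proofs, and Section VII lists some open questions.

## II. Preliminaries

The substitution $u=(\mu/\nu)\hat u(x,\mu t)$ reduces (1) to $\mu=\nu=1$, with $\hat d=\nu d/\mu$ and $\hat f=\nu f/\mu^2$. **Outside Section III, all lemmas and proofs use $\mu=\nu=1$.** We write $\|\cdot\|_p$ for the norm of $L^p(0,1)$, $\langle\cdot,\cdot\rangle$ for the $L^2$ product, and $u(t)$ for $u(\cdot,t)$. Solutions are understood as in Section III-A.

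### A. Cole–Hopf transformation and Birkhoff's theorem

Let $V=\frac12\int_0^xf$ and $a=-d/2$. The solutions of (1) are the functions $u=-2\phi_x/\phi$, where $\phi$ is a positive solution, with Lipschitz initial value, of
$$
\phi_t=\phi_{xx}-V\phi,\qquad \phi_x(0,t)=0,\qquad \phi_x(1,t)=a(t)\phi(1,t).\tag{2}
$$
The comparison principle holds for (2), whatever the sign of $a$.

Fix $d$, $f$ and $T>0$. Let $\Delta\in[0,\infty]$ be the supremum of $\|u(T)-\tilde u(T)\|_1$ over all pairs of initial states. It suffices to consider ordered pairs, because any two solutions lie between those starting from $\max(u_0,\tilde u_0)$ and $\min(u_0,\tilde u_0)$.

Call $h=\psi/\phi$ *admissible* if $\phi,\psi$ are positive solutions of (2) and $h(\cdot,0)$ is nondecreasing with values in $(0,1)$. Let $q$ be the supremum of $h(1,T)-h(0,T)$ over admissible $h$. The following lemma is a form of Birkhoff's theorem.

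**Lemma 1.** An admissible $h$ is nondecreasing in $x$ at all times, and $h(1,t)$ is nonincreasing in $t$. Moreover,
$$
q=\tanh(\Delta/8),\qquad \|u(T)-\tilde u(T)\|_1\le q\|u_0-\tilde u_0\|_1 .
$$

*Proof.* The positive solutions $\phi-\psi$ and $\psi$ give solutions $u,\tilde u$ of (1) with
$$
u-\tilde u=2\,\partial_x\log\frac h{1-h}.
$$
This is nonnegative initially, hence at all times. Thus $h(1,t)=\max_xh(x,t)$, which cannot increase because (2) preserves inequalities $\psi\le c\phi$.

At time $T$, the increment of $\log\frac h{1-h}$ over $[0,1]$ equals $\frac12\|u-\tilde u\|_1$. Therefore
$$
h(1,T)-h(0,T)\le\tanh\left(\tfrac18\|u(T)-\tilde u(T)\|_1\right),
$$
with equality if $h(0,T)+h(1,T)=1$. Every ordered pair $u,\tilde u$ arises in this way. The equality case is reached by multiplying $\psi$ by a constant while keeping $\phi-\psi$ fixed. Hence $q=\tanh(\Delta/8)$.

For the last assertion we may assume $u_0\ge\tilde u_0$. Let $g=\frac12\int_0^x(u_0-\tilde u_0)$, and let $\phi^\sigma$ solve (2) with initial value $\exp(\sigma g-\frac12\int_0^xu_0)$. The ratio $h^\sigma=\partial_\sigma\phi^\sigma/\phi^\sigma$ starts from $g$, so it is admissible after an affine change. This gives $h^\sigma(1,T)-h^\sigma(0,T)\le q\,g(1)$. Integrating over $\sigma\in[0,1]$ completes the proof. ∎

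### B. Preliminary inequalities

**Lemma 2.** Let $u,\tilde u$ solve (1) with the same $d$ and with forcings $f,\tilde f$. Put $z=|u-\tilde u|$. For $0\le\omega\in C^2([0,1])$,
$$
\frac d{dt}\int_0^1\omega z\le\int_0^1\Big(\omega''+\frac{u+\tilde u}2\,\omega'\Big)z+\int_0^1\omega|f-\tilde f|.
$$
If $\omega$ vanishes near $0$, the values of $u,\tilde u$ at $x=0$ may be arbitrary.

*Proof.* This is Kato's inequality $z_t+(\frac{u+\tilde u}2z)_x\le z_{xx}+|f-\tilde f|$, tested with $\omega$. The boundary terms are nonpositive. ∎

Taking $\omega=1$ gives the usual $L^1$-contraction.

For odd $j\ge1$, put
$$
\chi_j=\sqrt2\cos(j\pi x/2),\qquad \chi=\chi_1,\qquad \gamma_j=(j^2-1)\pi^2/4 .
$$
Sums over $j$ run over odd integers. Note that $|\chi_j|\le j\chi$. Let $P_t$ be the solution operator of $\phi_t=\phi_{xx}+\frac{\pi^2}4\phi$ with $\phi_x(0,t)=\phi(1,t)=0$.

**Lemma 3.**

(i) If $g\ge0$, then $P_{1/5}g\ge0.941\langle g,\chi\rangle\chi$ and $P_1g\le1.001\langle g,\chi\rangle\chi$.

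(ii) Let $\rho(t)=\big(\sum_{j\ge3}j^2e^{-2\gamma_jt}\big)^{1/2}$ and $I=\int_0^\infty\rho$. Then $I^2<0.1164$.

*Proof.* (i) The kernel of $P_t$ is $\sum_je^{-\gamma_jt}\chi_j(x)\chi_j(y)$, and $-3\le\chi_3/\chi\le1$. The claims follow from
$$
3e^{-2\pi^2/5}<0.058,\qquad \sum_{j\ge5}j^2e^{-\gamma_j/5}<0.001,\qquad \sum_{j\ge3}j^2e^{-\gamma_j}<0.001 .
$$

(ii) Substitute $\sigma=\pi^2t/2$ and apply the Cauchy–Schwarz inequality with the weight $\sigma^{-3/4}e^{-\sigma}$:
$$
I^2\le\frac4{\pi^4}\Gamma(\tfrac14)\Gamma(\tfrac74)\sum_{j\ge3}\frac{j^2}{(j^2-2)^{7/4}}=\frac{3\sqrt2}{\pi^3}\sum_{j\ge3}\frac{j^2}{(j^2-2)^{7/4}}.
$$
The first two terms of the sum are below $0.299$ and $0.104$. The rest is at most $(49/47)^{7/4}\cdot\frac12\int_6^\infty x^{-3/2}dx<0.44$. Finally, $0.85\cdot3\sqrt2/\pi^3<0.1164$. ∎

## III. Problem Formulation and Main Results

### A. Problem formulation and well-posedness

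We assume $d\in C^2([0,\infty))$, $f\in C^1([0,1]\times[0,\infty))$ and $u_0\in L^\infty(0,1)$, without compatibility conditions. By standard parabolic theory [17], (1) has a unique solution that is bounded on bounded time intervals, continuous in time with values in $L^1$, and classical for $t>0$. It obeys the comparison principle.

**Definition 1.** For $F\ge0$, the *worst-case rate* $\lambda(F)$ is the supremum of those $\lambda\ge0$ for which there is a constant $C$ such that
$$
\|u(t)-\tilde u(t)\|_1\le Ce^{-\lambda t}\|u_0-\tilde u_0\|_1,\qquad t\ge0,
$$
whenever $u,\tilde u$ solve (1) with the same $d$ and the same $f$, and $|f|\le F$. No bound on $d$ is imposed.

**Definition 2.** System (1) with $f=0$ is *incrementally ISS in $L^p$ with respect to $d$* if there are comparison functions $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that any two solutions, with inputs $d$ and $\tilde d$, satisfy
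$$
\|u(t)-\tilde u(t)\|_p\le\beta(\|u_0-\tilde u_0\|_p,t)+\gamma\big(\max_{[0,t]}|d-\tilde d|\big),\qquad t\ge0 .
$$

### B. Main results

**Theorem 4.** Let $u$ and $w$ solve (1) with the same arbitrary $d$, with forcings $f$ and $0$, and with initial states $u_0$ and $w_0$. Put $v=u-w$.

(i) If $f=0$, then for all $t\ge0$,
$$
\|v(t+1/\mu)\|_1\le\min\Big\{\frac35\|v(t)\|_1,\ \frac{8\mu\log2}\nu\Big\}.
$$

(ii) For every $f$ and all $t\ge0$,
$$
\|v(t)\|_1\le\frac53e^{-\mu t/2}\|u_0-w_0\|_1+\frac53\int_0^te^{-\mu(t-s)/2}\|f(s)\|_1\,ds .
$$

For $w_0=0$, part (ii) estimates the remainder of [6] without any restriction on $d$. The change of norm is necessary.

**Theorem 5.** Let $f=0$, $w_0=0$, $1<p\le\infty$ and $T,\delta>0$. Then the supremum of $\|u(T)-w(T)\|_p$ over all common inputs $d$ and all $u_0$ with $\|u_0\|_\infty\le\delta$ is infinite.

Let $-\alpha=-1.0187\ldots$ be the largest zero of the derivative of the Airy function $\mathrm{Ai}$.

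**Theorem 6.**

(i) $\mu/2\le\lambda(0)<9.28\,\mu$.

(ii) $\lambda(F)>0$ for every $F$. As $R=\nu F/\mu^2\to\infty$,
$$
\log\frac{\lambda(F)}\mu=-\frac{\sqrt{2R}}3+\alpha\Big(\frac R2\Big)^{1/6}+O(\log R).
$$
To this accuracy, the worst case is attained by $f\equiv F$ and a constant $d$.

Let $\mathcal I$ be the set of smooth functions on $[0,\infty)$ that vanish near $0$. For $d\in\mathcal I$, let $u[d]$ be the solution of (1) with $f=0$ and $u_0=0$.

**Theorem 7.**

(i) Let $d\in\mathcal I$, $T,\delta>0$ and $x_1\in(0,1)$. There are $g\in\mathcal I$ and $c\in(0,\delta)$ such that
$$
|u[g]|\le\delta,\qquad |u[g+cd]-u[d]|\le\delta\qquad\text{on }[0,x_1]\times[0,T].
$$

(ii) For all $T,\delta>0$,
$$
\sup\Big\{\|u[d_1](T)-u[d_2](T)\|_1:\ d_1,d_2\in\mathcal I,\ \max_{[0,T]}|d_1-d_2|\le\delta\Big\}=\infty .
$$
Hence (1) is not incrementally ISS with respect to $d$ in any $L^p$, $1\le p\le\infty$.

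*Remark 1.* The decay rate of the undisturbed system is $\pi^2\mu$. By Theorem 6(i), a boundary disturbance can lower it, but only by a bounded factor. Theorem 7 is a nonlinear effect: for $\nu=0$, the maximum principle gives incremental ISS in $L^\infty$ with $\gamma(s)=s$.

## IV. Contraction Uniform in the Boundary Disturbance

### A. Proof of Theorem 4

**Proposition 8.** If $f=0$ and $T=1$, then $q\le3/5$ for every $d$.

*Proof.* Let $h=\psi/\phi$ be admissible, and put $\Theta=h(1,1)-h(0,1)$. Multiply $\phi$ and $\psi$ by $e^{\pi^2t/4}$, which does not change $h$. Since $\phi(1,t)>0$, we have $\phi(t+s)\ge P_s\phi(t)$.

Let $M(t)=\langle\phi(t),\chi\rangle$ and $c_j(t)=\langle\phi(t),\chi_j\rangle$. Integration by parts gives
$$
M'=\frac\pi{\sqrt2}\,\phi(1,t)>0,\qquad c_j'=-\gamma_jc_j+(-1)^{(j-1)/2}jM'.\tag{3}
$$
The coefficient $a$ does not appear in these identities. Put $\theta=M(0)/M(4/5)$. We bound $\Theta$ in two ways, one useful for small $\theta$ and one for large $\theta$.

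*Step 1.* Let $b=h(1,1)$. By Lemma 1, $\psi-b\phi\ge0$ at $x=1$ for $t\le1$. Initially $\psi-b\phi\ge-\phi(0)$. Therefore $\psi(1)-b\phi(1)\ge-P_1\phi(0)$. Evaluating at $x=0$ and using Lemma 3(i), we get
$$
\Theta\le\frac{P_1\phi(0)}{P_{1/5}\phi(4/5)}\bigg|_{x=0}\le\frac{1.001}{0.941}\,\theta\le1.064\,\theta.\tag{4}
$$

*Step 2.* Let $\phi^\perp=\phi-M\chi$. From (3), the bound $|c_j(0)|\le jM(0)$ and Minkowski's inequality,
$$
\|\phi^\perp(t)\|_2\le\rho(t)M(0)+\int_0^t\rho(t-s)M'(s)\,ds .
$$
Consequently $\int_0^{4/5}\|\phi^\perp\|_2\,dt\le IM(4/5)$.

Let $\phi^*$ solve $-\phi^*_t=\phi^*_{xx}+\frac{\pi^2}4\phi^*$ with the boundary conditions of (2) and any positive Lipschitz value at $t=1$. Define $M^*$ and $\phi^{*\perp}$ as for $\phi$. Reversing time shows that $M^*$ decreases and that
$$
\int_{1/5}^1\|\phi^{*\perp}\|_2\,dt\le IM^*(1/5),\qquad \phi^*(0)\ge0.941\,M^*(1/5)\chi .
$$
Both $Z=\langle\phi,\phi^*\rangle$ and $\langle\psi,\phi^*\rangle$ are independent of $t$.

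By the Cauchy–Schwarz inequality on $[1/5,4/5]$, some $t$ in this interval satisfies
$$
\|\phi^\perp(t)\|_2\|\phi^{*\perp}(t)\|_2\le\tfrac{25}9I^2M(4/5)M^*(1/5).
$$
Evaluating $Z=MM^*+\langle\phi^\perp,\phi^{*\perp}\rangle$ at that time gives $Z\le1.324\,M(4/5)M^*(1/5)$. Thus the two probability densities below satisfy
$$
\frac{\phi(0)\phi^*(0)}Z\ge c\,\frac{\phi(0)\chi}{M(0)},\qquad c=0.71\,\theta .
$$
Put $\bar h=\langle\psi(0),\chi\rangle/M(0)$, which does not depend on $\phi^*$. Since $0<h<1$,
$$
\frac{\langle h(1)\phi(1),\phi^*(1)\rangle}{\langle\phi(1),\phi^*(1)\rangle}=\frac{\langle h(0)\phi(0),\phi^*(0)\rangle}Z\in[c\bar h,\ c\bar h+1-c].
$$
As $\phi^*(1)$ is arbitrary, every value of $h(\cdot,1)$ lies in this interval. Hence
$$
\Theta\le1-0.71\,\theta.\tag{5}
$$

Together, (4) and (5) give $\Theta\le1.064/1.774<3/5$. ∎

*Proof of Theorem 4.* Part (i) follows from Lemma 1, Proposition 8 and a shift in time, since $8\operatorname{artanh}(3/5)=8\log2$.

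For (ii), compare $u$ on $[s,s+1]$ with the unforced solution that starts from $u(s)$. Lemma 2 and part (i) give
$$
\|v(s+1)\|_1\le\tfrac35\|v(s)\|_1+\int_s^{s+1}\|f\|_1 .
$$
Iterate this from the time $t-\lfloor t\rfloor$, and use Lemma 2 before that time. We obtain
$$
\|v(t)\|_1\le(\tfrac35)^{\lfloor t\rfloor}\|v(0)\|_1+\int_0^t(\tfrac35)^{\lfloor t-s\rfloor}\|f(s)\|_1\,ds .
$$
It remains to note that $(\frac35)^{\lfloor t\rfloor}\le\frac53e^{-t/2}$. ∎

### B. Proof of Theorem 5

We let a strong shock sweep the difference of two solutions into a point. For large $k$, put
$$
\phi=1+e^{k^2(t-T)-k/2}\cosh kx,\qquad \tilde u=-2\phi_x/\phi,\qquad d=\tilde u(1,\cdot).
$$
Then
$$
0\le-\tilde u\le2ke^{k(x-k(T-t)-1/2)}.\tag{6}
$$
Let $\psi$ solve (2) with $\psi(0)=(1+\delta x/4)\phi(0)$. Put $h=\psi/\phi\in[1,1+\delta/4]$ and $u=\tilde u-2h_x/h$. For large $k$, both $u$ and $\tilde u$ have initial states bounded by $\delta$. By the triangle inequality, it suffices to prove $\|h_x(T)\|_p\to\infty$ as $k\to\infty$.

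The function $g=h_x\ge0$ solves $g_t+(\tilde ug)_x=g_{xx}$, with zero boundary values and $g(0)=\delta/4$. In particular $\|g(t)\|_1\le\delta/4$. For smooth $\omega\ge0$,
$$
\frac d{dt}\int\omega g\le\int(\omega_t+\omega_{xx}+\tilde u\omega_x)g,\tag{7}
$$
with equality if $\omega$ vanishes at both ends.

Let $t_k=T-1/k$. By (6), $\tilde u\to0$ uniformly for $t\le t_k$. Hence $g(t_k)$ converges in $L^1$ to the positive solution $G$ at time $T$ of the Dirichlet heat equation with initial value $\delta/4$. Put $m=\int_{1/2}^{3/4}G>0$, and fix $\eta\in(0,1/8)$.

First take a weight $\omega(x)$ that vanishes on $[0,\frac12-2\eta]$, increases to $1$ at $\frac12-\eta$, equals $1$ up to $\frac34$, and then decreases to $\omega(1)=0$. Where $\omega'>0$, the drift $\tilde u$ tends to zero uniformly for $t\le T$, by (6). Elsewhere $\tilde u\omega'\ge0$. So the derivative in (7) is at least $-C_\eta$ on $[t_k,T]$, and
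$$
\liminf_{k\to\infty}\int_{1/2-2\eta}^1g(T)\ge m .
$$

Next take $\omega=\Omega(x-k(T-t))$, where $\Omega$ increases from $0$ to $1$ on $[\frac12+\eta,\frac12+2\eta]$ and is constant on each side. Then $\omega=0$ at $t=t_k$. Where $\Omega'\ne0$ we have $\phi-1\ge\frac12e^{k\eta}$ and $x\ge\frac12$, so $\tilde u\le-k$ for large $k$. The derivative in (7) is therefore at most $C_\eta$, and $\int_{1/2+2\eta}^1g(T)\to0$.

Hölder's inequality on $[\frac12-2\eta,\frac12+2\eta]$ now gives $\liminf\|g(T)\|_p\ge m(4\eta)^{1/p-1}$. Letting $\eta\to0$ proves the theorem. ∎

## V. The Worst-Case Rate under In-domain Disturbances

In this section $F\ge4$, and $C,c$ denote positive absolute constants. We use standard properties of the Airy functions [18]. Put
$$
k=(F/2)^{1/3},\qquad A(x)=\mathrm{Ai}(kx-\alpha),\qquad U=-2A'/A .
$$
Then $U(0)=0$ and $UU'-U''=F$. The latter equation reads $(A^2U')'=-FA^2$, and $A^2U'\to0$ at infinity, so $U'>0$. The Airy asymptotics give $U(1)\le C\sqrt F$ and
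$$
B:=\frac12\int_0^1U=\log\frac{\mathrm{Ai}(-\alpha)}{\mathrm{Ai}(k-\alpha)}=\frac{\sqrt{2F}}3-\alpha\Big(\frac F2\Big)^{1/6}+O(\log F).\tag{8}
$$
Since $\lambda$ is nonincreasing, Theorem 6(ii) follows from (8) and the next two propositions.

**Proposition 9.** $\lambda(F)\ge F^{-C}e^{-B}$.

**Proposition 10.** $\lambda(F)\le F^Ce^{-B}$ for large $F$. This bound is produced by $f\equiv F$ and a constant $d$.

*Proof of Proposition 9.* Let $u\ge\tilde u$ share $d$ and $f$, with $|f|\le F$. Put $v=u-\tilde u$ and $m(t)=\|v(t)\|_1$, which is nonincreasing. We bound $m$ independently of the initial states and of $d$.

*Step 1: a barrier.* The functions $2/(1-x)$ and $(1+x)/t$ solve the unforced equation. Like $U$, they are nonnegative and increasing in $x$, so all cross terms in the equation for their sum with $U$ are nonnegative. The sum is thus a supersolution, and it is infinite at $t=0$ and at $x=1$. Hence
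$$
u\le\bar U:=U+\frac2{1-x}+2\qquad(t\ge1).\tag{9}
$$

*Step 2: the boundary layer.* Let $r=F^{-1/2}$. We claim that
$$
\int_{1-r/2}^1v(x,t)\,dx\le C\qquad(t\ge2).\tag{10}
$$
On the unit square, define $u_1(x,s)=ru(1-r+rx,\,t-r^2+r^2s)$, and define $u_2$ from $\tilde u$ in the same way. These functions solve Burgers' equation with a forcing bounded by $1$, and they agree at $x=1$. By (9), $u_i\le C+2/(1-x)$.

Let $w_i$ solve (1) with $f=0$, with the same initial value as $u_i$ and the same value at $x=1$. Comparison gives $w_i\le C+2/(1-x)$. Fix $\zeta\in C_c^\infty(0,\frac12)$ with $\int\zeta^2=1$, and put $\omega=\int_0^x\zeta^2$ and $z=|u_i-w_i|$. Since $\frac12(u_i+w_i)=\max(u_i,w_i)-\frac z2$, Lemma 2 gives
$$
\frac d{ds}\int\omega z\le\int\Big[(2\zeta'+C\zeta)\zeta z-\tfrac12\zeta^2z^2\Big]+1\le\frac12\int(2\zeta'+C\zeta)^2+1 .
$$
Thus $\int_{1/2}^1|u_i-w_i|\le C$ at $s=1$. At that time $\|w_1-w_2\|_1\le8\log2$ by Theorem 4(i). The rescaling preserves $L^1$-norms, so (10) follows.

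*Step 3: the interior.* Let $t\ge2$ and $\tau>0$, and put $b=u-v/2$. Since $v_t=(v_x-bv)_x$ and $v_x(1,\cdot)\le0$, integration over $[x,1]\times[t,t+\tau]$ gives
$$
\int_t^{t+\tau}(v_x-bv)(x,s)\,ds\le m(t).
$$
Let $\bar v$ be the average of $v$ over $[t,t+\tau]$. By (9) and Jensen's inequality,
$$
\bar v'\le\bar U\bar v-\tfrac12\bar v^2+m(t)/\tau,\qquad \bar v(0)=0 .
$$
It follows that $\bar v<2\bar U+\sqrt{2m(t)/\tau}$, because at a first point of equality we would have $\bar v'\le0<2\bar U'$. Integrate this bound over $[0,1-r/2]$, and use (10) and $m(t+\tau)\le\int_0^1\bar v$. We obtain
$$
m(t+\tau)\le L+\sqrt{2m(t)/\tau},\qquad L=4B+C\log F\ge1.\tag{11}
$$

*Step 4: iteration.* Let $m_n=m(2+2^{-n})$, a bounded sequence. By (11) and Young's inequality,
$$
m_n\le L+\tfrac14m_{n+1}+2^{n+2}.
$$
Summing gives $m(3)=m_0\le\frac43L+8$. One more application of (11), with $\tau=L$, gives $m(L+3)\le L+5$.

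By Lemma 1, every time interval of length $L+3$ contracts $L^1$-distances by the factor
$$
\tanh\frac{L+5}8\le1-e^{-(L+5)/4}.
$$
Hence $\lambda(F)\ge e^{-(L+5)/4}/(L+3)$. Since $L\le C\sqrt F$, the proposition follows. ∎

For the upper bounds, let $f$ and $d$ be constant. Let $E_1<E_2$ be the first two eigenvalues of $-\partial_x^2+V$ under the boundary conditions of (2), with eigenfunctions $\Phi>0$ and $\Phi_2$. For small $\epsilon>0$, the functions $e^{-E_1t}\Phi$ and $e^{-E_1t}\Phi+\epsilon e^{-E_2t}\Phi_2$ give two solutions of (1). Their distance is asymptotic to a positive multiple of $e^{-(E_2-E_1)t}$. Therefore
$$
\lambda(|f|)\le E_2-E_1=\inf_h\frac{\int\Phi^2h'^2}{\min_{b\in\mathbb R}\int\Phi^2(h-b)^2},\tag{12}
$$
where $h$ ranges over nonconstant $H^1$ functions.

*Proof of Proposition 10.* We construct a double well, the usual cause of small gaps [19]. Take $f\equiv F$, so that $V=k^3x$. Put $\eta=\mathrm{Ai}(k-\alpha)$. Since $\mathrm{Ai}''(-\alpha)\ne0$, there is $\alpha_1=\alpha+O(\eta)$ with $(\mathrm{Ai}'+\eta\,\mathrm{Bi}')(-\alpha_1)=0$. Let
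$$
\Phi(x)=(\mathrm{Ai}+\eta\,\mathrm{Bi})(kx-\alpha_1),\qquad d=-2\Phi'(1)/\Phi(1).
$$
Both Airy functions are positive on $[-1.1,\infty)$. So for large $k$, $\Phi$ is a positive eigenfunction, and hence the first one.

For $z\ge1$, $\mathrm{Ai}(z)$ and $\mathrm{Bi}(z)$ are comparable to $z^{-1/4}e^{-\frac23z^{3/2}}$ and $z^{-1/4}e^{\frac23z^{3/2}}$, respectively. Put $S=\frac23(k-\alpha)^{3/2}=B+O(\log F)$ and $\ell=k^{-3/2}$. Define $x_*$ by $\frac23(kx_*-\alpha_1)^{3/2}=S/2$, so that $x_*\to2^{-2/3}$. Then
$$
\Phi\ge c\ \text{ on }[0,\ell],\qquad \Phi\le Ce^{-S/2}\ \text{ on }[x_*,x_*+\ell],\qquad \Phi\ge ck^{-1/2}\ \text{ on }[1-\ell,1].
$$
Let $h$ rise linearly from $0$ to $1$ on $[x_*,x_*+\ell]$ and be constant on each side. The numerator in (12) is at most $C\ell^{-1}e^{-S}$, and the denominator is at least $c\ell/k$. Thus $\lambda(F)\le Ck^4e^{-S}$. ∎

*Proof of Theorem 6(i).* The lower bound follows from Theorem 4. For the upper bound, take $f=0$ and $d=-2$. The first two eigenfunctions are $\cosh k_1x$ and $\cos k_2x$, where $k_1\tanh k_1=1$ and $k_2\tan k_2=-1$. Here $k_1=1.1996\ldots$ and $k_2=2.7983\ldots$, so (12) gives $\lambda(0)\le k_1^2+k_2^2<9.28$. ∎

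## VI. Amplification of Boundary Errors

### A. An amplifying boundary layer

We work with real $2\pi$-periodic functions of $\tau$ in the algebra $H^2$, and denote the mean by a bar. For $g=\sum g_ne^{in\tau}$, define, with the principal square root,
$$
Dg=\sum_{n\ne0}\sqrt{in}\,g_ne^{in\tau},\qquad (\mathcal Eg)(\xi,\tau)=\sum_{n\ne0}g_ne^{in\tau-\sqrt{in}\,\xi}.
$$
The function $\mathcal Eg$ solves the heat equation in $\xi\ge0$ and is bounded by $C\|g\|_{H^2}e^{-\xi/\sqrt2}$. At $\xi=0$ it satisfies $\mathcal Eg=g-\bar g$ and $-\partial_\xi\mathcal Eg=Dg$. Let $D^{-1}$ multiply $g_n$ by $1/\sqrt{in}$ for $n\ne0$ and annihilate constants.

For small $|s|$, put
$$
\eta=\cos\tau+\cos2\tau,\qquad y_s=1+s\eta>0,\qquad A_s=Dy_s/y_s .
$$

**Lemma 11.** For small $|s|$ there are $\kappa_s\in\mathbb R$ and $z_s\in H^2$, analytic in $s$, with $\bar z_s=0$, $z_0=0$ and
$$
\kappa_s+Dz_s=A_sz_s+y_s.\tag{13}
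$$
Moreover,
$$
\kappa_s=1-\frac{2-\sqrt2}8\,s^3+O(s^4).
$$

Fix a small $s_*<0$ with $\kappa:=\kappa_{s_*}>1$.

**Proposition 12.** Let $b,s\in\mathcal I$ with $s_*\le s(t)\le0$. Put
$$
a_\epsilon(t)=b(t)+\epsilon^{-1}A_{s(t)}(t/\epsilon^2),\qquad a_0(t)=\kappa_{s(t)}b(t).
$$
Then $a_\epsilon\in\mathcal I$. As $\epsilon\to0$, $u[-2a_\epsilon]\to u[-2a_0]$ uniformly on $[0,x_1]\times[0,T]$, for all $x_1<1$ and $T>0$.

*Proof of Lemma 11.* Equation (13) is equivalent to
$$
z_s=D^{-1}(A_sz_s+y_s),\qquad \kappa_s=1+\overline{A_sz_s}.
$$
Since $A_s=O(s)$ in $H^2$, a Neumann series solves the first equation analytically in $s$. With $G=D\eta\cdot D^{-1}\eta$, we have
$$
A_s=sD\eta-s^2\eta D\eta+O(s^3),\qquad z_s=sD^{-1}\eta+s^2D^{-1}G+O(s^3).
$$
Hence
$$
\kappa_s=1+s^2\bar G+s^3\big(\overline{D\eta\cdot D^{-1}G}-\overline{\eta G}\big)+O(s^4).
$$
The operators $D^{\pm1}$ multiply a sinusoid of frequency $n$ by $n^{\pm1/2}$ and shift its phase by $\pm\pi/4$. This gives
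$$
G=-\tfrac{\sqrt2}4\sin\tau+\tfrac12\cos2\tau+\tfrac{3\sqrt2}4\cos3\tau+\tfrac12\cos4\tau .
$$
So $\bar G=0$ and $\overline{\eta G}=\frac14$. Only the first frequency contributes to the remaining mean:
$$
\overline{D\eta\cdot D^{-1}G}=-\tfrac{\sqrt2}4\,\overline{\cos(\tau+\tfrac\pi4)\sin(\tau-\tfrac\pi4)}=\tfrac{\sqrt2}8 .\qquad∎
$$

*Proof of Proposition 12.* Since $A_0=0$, we have $a_\epsilon\in\mathcal I$. Let $\phi_\epsilon$, for $\epsilon\ge0$, solve (2) with $V=0$, coefficient $a_\epsilon$ and initial value $1$. Choose $t_0\in(0,T)$ with $b=s=0$ on $[0,t_0]$.

Fix $\delta\in(0,1)$ and put $b^\pm=b\pm\delta$. Let $\phi^\pm$ solve (2) with coefficient $\kappa_{s(t)}b^\pm(t)$ and initial value $1\pm\delta$. These functions are positive and smooth on $[0,1]\times[t_0,T]$, and
$$
\phi^-(t_0)\le1-\delta,\qquad \phi_\epsilon(t_0)=1,\qquad \phi^+(t_0)\ge1+\delta.\tag{14}
$$
Put $p^\pm(t)=\phi^\pm(1,t)$, and define
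$$
G^\pm(\xi,t)=p^\pm(t)\,\mathcal E\big[y_{s(t)}+\epsilon b^\pm(t)z_{s(t)}\big](\xi,t/\epsilon^2)\mp K\epsilon^2e^{-\xi/2},
$$
$$
\Psi^\pm(x,t)=\phi^\pm(x,t)+G^\pm\Big(\frac{1-x}\epsilon,t\Big)+G^\pm\Big(\frac{1+x}\epsilon,t\Big).
$$
We check that $\Psi^+$ and $\Psi^-$ are a supersolution and a subsolution on $[t_0,T]$ for the problem solved by $\phi_\epsilon$.

In the interior, only derivatives of the slowly varying coefficients remain:
$$
(\partial_t-\epsilon^{-2}\partial_\xi^2)G^\pm=O(e^{-\xi/\sqrt2})\pm\tfrac K4e^{-\xi/2}.
$$
The implied constant is independent of $K$ and of $\epsilon\le1$. So we can fix $K$ such that $\pm(\partial_t-\partial_x^2)\Psi^\pm\ge0$.

At $x=0$ we have $\Psi_x^\pm=0$ by symmetry. At $x=1$ the reflected term is exponentially small, and
$$
\Psi^\pm=p^\pm(y_s+\epsilon b^\pm z_s)+O(\epsilon^2),\qquad \Psi^\pm_x=p^\pm\big(\kappa_sb^\pm+\epsilon^{-1}Dy_s+b^\pm Dz_s\big)+O(\epsilon).
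$$
Using $Dy_s=A_sy_s$ and (13), we obtain
$$
\Psi^\pm_x-a_\epsilon\Psi^\pm=p^\pm\big[b^\pm(\kappa_s+Dz_s-A_sz_s)-by_s\big]+O(\epsilon)=\pm\delta p^\pm y_s+O(\epsilon).
$$
This has the required sign for small $\epsilon$.

Finally, $\Psi^\pm(t_0)=\phi^\pm(t_0)+O(\epsilon^2)$. By (14) and comparison, $\Psi^-\le\phi_\epsilon\le\Psi^+$ for small $\epsilon$.

Let $\epsilon\to0$ and then $\delta\to0$. Since $\phi^\pm\to\phi_0$ uniformly, $\phi_\epsilon\to\phi_0$ locally uniformly on $[0,1)\times[0,T]$. The even extensions of these functions solve the heat equation on $(-1,1)$ and equal $1$ for $t\le t_0$. Interior estimates therefore give convergence of their $x$-derivatives. As $\phi_0>0$, the claim follows. ∎

### B. Proof of Theorem 7

(i) Given $d_1,d_2\in\mathcal I$, choose $s\in\mathcal I$ with values in $[s_*,0]$ and equal to $s_*$ on their supports. Put $\varrho_\epsilon(t)=-2\epsilon^{-1}A_{s(t)}(t/\epsilon^2)$. Proposition 12 with $b=-d_i/(2\kappa)$ gives
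$$
u[\varrho_\epsilon+d_i/\kappa]\to u[d_i]\quad\text{uniformly on }[0,x_1]\times[0,T],\qquad i=1,2.\tag{15}
$$
The same oscillation serves for both inputs, and their difference is divided by $\kappa$.

Start with $g_0=0$. Given $g_n\in\mathcal I$, apply (15) to the pair $g_n$, $g_n+\kappa^{-n}d$. Take $\epsilon$ so small that both errors are at most $2^{-n-1}\delta$, and put $g_{n+1}=\varrho_\epsilon+g_n/\kappa$. By induction,
$$
|u[g_n]|\le\delta,\qquad |u[g_n+\kappa^{-n}d]-u[d]|\le\delta
$$
on the rectangle, for every $n$. Since $\kappa>1$, we can take $g=g_n$ and $c=\kappa^{-n}$ with $n$ large.

(ii) For large $k$, choose $d\in\mathcal I$ with $d\le0$ and $d=-2k$ for $t\ge T/2$. The travelling wave
$$
W=1-k-k\tanh\Big(\frac k2\big(x-\tfrac14+(k-1)(t-T)\big)\Big)
$$
solves the unforced equation and exceeds $1-2k$. For large $k$, it is nonnegative for $t\le T/2$, and also at $x=0$ for $t\le T$. Hence $u[d]\le W$ up to time $T$, and $u[d](x,T)\le1-k$ for $x\ge\frac14$.

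Apply (i) with $x_1=\frac12$ and a tolerance below $\min\{1,\delta/\max|d|\}$. The inputs $g$ and $g+cd$ differ by at most $\delta$, while their responses at time $T$ differ by at least $k-3$ on $[\frac14,\frac12]$. Letting $k\to\infty$ proves that the supremum is infinite. Since $\|\cdot\|_p\ge\|\cdot\|_1$, the estimate of Definition 2 fails for every $p$. ∎

## VII. Concluding Remarks

With one end held at zero, no disturbance at the other end can prevent the unforced Burgers' equation from forgetting its initial state in $L^1$ at a rate comparable to $\mu$. Long memory requires in-domain forcing, and constant disturbances produce the longest memory up to a polynomial factor. Yet large oscillations at the same boundary can amplify an input error without limit. An incremental estimate with respect to $d$ must therefore depend on the inputs themselves, and not only on their difference.

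Three questions are left open. We have not determined $\lambda(0)$, and we do not know whether the constant disturbance $d=-2\mu/\nu$ is the worst one. We have not found how fast the incremental gain grows with $\sup|d|$. Finally, our proofs use the Cole–Hopf transformation and do not cover other convex fluxes.
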